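# LSTM Neural Networks: How Much of the Initial State Survives an Input-to-State Stability Certificate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far a single-layer LSTM network that satisfies the 1-norm Input-to-State Stability (ISS) condition of Bonassi, Terzi, Farina and Scattolini can be from forgetting its initial state. Let $\delta$ be the margin in that condition, $B$ the sum of the absolute candidate input weights and biases, and $g$ a bound on the absolute row sums of the recurrent gate matrices. Whatever the width, at most $(g+4)B/(\mathrm e\delta)$ cells determine the asymptotic behavior of all the others. As $\delta\to0$, the worst-case number is asymptotic to $gB/(\mathrm e(1-\mathrm e^{-g})\delta)$. In particular, $B<\mathrm e\delta/(g+4)$ gives incremental ISS on an absorbing box, where earlier tests can require $B=O(\delta^2)$. The entropy generated by uncertainty in the initial state is at most $2(g+28)B$. Its supremum over all widths and margins is of order $(1+g)B$, for all $B,g>0$.

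**Keywords:** LSTM, Input to State Stability, Determining Cells, Entropy, Safety Verification.

## 1. Introduction

Long Short Term Memory (LSTM) networks are used as plant models in identification and control, where their initial state is unknown. Bonassi et al. (2020) gave two inequalities on the weights that ensure Input-to-State Stability (ISS), and proposed to verify safety by sampling inputs and initial states. They also state that ISS makes the effect of the initialization vanish.

Their ISS estimate, however, treats the candidate bias $b_c$ as an input, and a trained network has $b_c\neq0$. The estimate therefore confines the trajectories to a bounded region without forcing them together. This matters because LSTMs can be chaotic (Laurent and von Brecht, 2017), and simulations of random LSTMs suggest that entropy and attractor dimension grow in proportion to the width (Engelken et al., 2020).

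Later work has followed two directions. The ISS condition has been recast in the 2-norm (Terzi et al., 2021) and in the $\infty$-norm (De Carli et al., 2025). Complete forgetting has been obtained from stronger conditions, which give contraction (Miller and Hardt, 2019) or incremental ISS (Terzi et al., 2021; Bonassi et al., 2023; Yoshihara et al., 2025). To the author's knowledge, it has not been asked how much dependence on the initial state remains when only the original certificate holds.

Two answers are given here. First, the dependence is carried by a set of cells that can be read from the weights. Its size is bounded independently of the width, and the worst case is found with its exact constant as the margin tends to zero. When the set is empty, one obtains an incremental ISS test whose threshold is asymptotically optimal for large gate weights. Second, the entropy is bounded independently of both width and margin, and the bound is optimal up to an absolute factor. Both width-independent bounds rely on the 1-norm of the original certificate, and they fail for its $\infty$-norm successor.

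Some ideas are borrowed. Determining cells are modeled on the determining modes of Foias and Prodi (1967). Bounding volume growth by averaged dissipation follows Constantin et al. (1985), and bounding entropy by singular values is standard, see Matveev and Pogromsky (2016). Humphries and Midgley (2026) compare the change of a gate with the leak it causes, for a scalar selective state space cell. Lemma 4 below is a comparison of the same kind. Here it is propagated through a coupled network by the log-sum inequality, which yields the sharp constant.

**Notation:** Vector norms and induced matrix norms are written $|\cdot|_p$, while $|\cdot|$ is the entrywise absolute value. Inequalities and scalar functions act entrywise on vectors. The Hadamard product is $\circ$, the spectral radius is $\rho(\cdot)$, and $x^+=x(k+1)$. Finally, $\sigma(z)=1/(1+\mathrm e^{-z})$, and logarithms are natural.

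## 2. LSTM networks

### 2.1 State space form and ISS certificate

Consider a single layer of $n$ cells with state $\chi=(x,\xi)\in\mathbb R^n\times[-1,1]^n$ and input $u\in[-1,1]^{n_u}$:

$$x^+=f\circ x+i\circ\tanh c,\qquad \xi^+=o\circ\tanh x^+ . \tag{1}$$

Here $c=W_cu+U_c\xi+b_c$ and $f=\sigma(W_fu+U_f\xi+b_f)$, and the gates $i$ and $o$ are defined like $f$. The output is an affine function of $\xi$. Put $\bar f=\sigma(|[W_f\ U_f\ b_f]|_\infty)$, and define $\bar\imath$ and $\bar o$ likewise. These three numbers lie in $[1/2,1)$.

The certificate of Bonassi et al. (2020) requires that, for some *margin* $\delta\in(0,1/4]$,

$$(1+\bar o)\bar f\le1-\delta,\qquad (1+\bar o)\,\bar\imath\,|U_c|_1\le1-\delta . \tag{2}$$

Let $d=|W_c|\mathbf 1+|b_c|$, and let $B,g>0$ satisfy

$$|d|_1\le B,\qquad \max\{|U_f|_\infty,|U_i|_\infty,|U_o|_\infty\}\le g . \tag{3}$$

The class of networks of any width that satisfy (2) and (3) is denoted by $\mathcal N(B,g,\delta)$.

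Let $M=\bar fI+\bar\imath\bar o|U_c|$. After the first step $|\xi|\le\bar o|x|$, so that $|x^+|\le M|x|+\bar\imath d$. If $\rho(M)<1$, every trajectory obeys the cellwise ISS bound

$$\limsup_{k\to\infty}|\xi(k)|\le m:=\bar\imath\bar o\,(I-M)^{-1}d . \tag{4}$$

Under (2) one has $|M|_1\le\bar f+\bar\imath\bar o|U_c|_1\le1-\delta$, and hence

$$|m|_1\le B/\delta . \tag{5}$$

### 2.2 Determining cells

**Definition 1.** A set $S$ of cells is *determining* if the following holds for any two trajectories $\chi_0,\chi_1$ with the same input sequence: if $\xi_{1,j}(k)-\xi_{0,j}(k)\to0$ for all $j\in S$, then $\chi_1(k)-\chi_0(k)\to0$.

Thus the network forgets its initial state exactly when the empty set is determining. The first result shows that the ISS bound (4) identifies a determining set. It is proved in Appendix A.

**Theorem 1.** *Assume (3) and $\rho(M)<1$, the latter being implied by (2). Then*

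$$S_0=\{j:\ m_j\ge \mathrm e/(g+4)\}$$

*is determining. If $S_0$ is empty, the network is incrementally ISS on a forward invariant box $\Omega$ that every trajectory enters. Precisely, there are $C>0$ and $\lambda\in(0,1)$ such that any two trajectories starting in $\Omega$, with inputs $u_0$ and $u_1$, satisfy*

$$|\chi_1(k)-\chi_0(k)|_2\le C\lambda^k|\chi_1(0)-\chi_0(0)|_2+C\sup_t|u_1(t)-u_0(t)|_2 .$$

Let $D(B,g,\delta)$ be the least integer such that every network in $\mathcal N(B,g,\delta)$ has a determining set with at most that many cells. The next theorem is proved in Appendix B.

**Theorem 2.** *For all $B,g>0$,*

$$D(B,g,\delta)\le\frac{(g+4)B}{\mathrm e\,\delta}\quad(0<\delta\le 1/4),\qquad \lim_{\delta\to0}\delta\,D(B,g,\delta)=\frac{gB}{\mathrm e\,(1-\mathrm e^{-g})}.$$

*Moreover, for every $g>0$ there is a network satisfying (2), with recurrent gate norms at most $g$ and $|m|_\infty<\mathrm e/g$, that does not forget its initial state.*

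**Remark 1.** By the last statement, the threshold $\mathrm e/(g+4)$ in Theorem 1 cannot be replaced by $\mathrm e/g$.

**Remark 2.** A training procedure that already enforces (2) obtains incremental ISS by adding the constraint $(g+4)B<\mathrm e\delta$. This is a separate test from those of Terzi et al. (2021) and Yoshihara et al. (2025), and it is not claimed to contain them. Section 4 gives a family in which it admits a bias larger by a factor of order $1/\delta$.

## 3. Safety verification over the initial state

When $S_0$ is not empty, one simulation per input scenario may fail to represent all initial states. This section bounds how fast the required number of simulations grows with the horizon.

Under (2), the box

$$\mathcal X=\{\chi:\ |x|_\infty\le1+1/\bar o,\ \ |\xi|_\infty\le\tanh2\}$$

is forward invariant, and every trajectory enters it. Indeed, $|x^+|_\infty\le\bar f|x|_\infty+1$ with $1/(1-\bar f)<1+1/\bar o$, and concavity gives $\bar o\tanh(1+1/\bar o)\le\tanh(1+\bar o)$.

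Fix an input sequence $\mathbf u$. Let $N(\tau,\varepsilon,\mathbf u)$ be the least number of trajectories from $\mathcal X$ such that every trajectory from $\mathcal X$ stays within $\varepsilon$ of one of them up to time $\tau$. Simulating such a family gives the output bound over all of $\mathcal X$, for that input and horizon, up to an error proportional to $\varepsilon$.

**Definition 2.** The *entropy* of the network is

$$h=\lim_{\varepsilon\to0}\ \limsup_{\tau\to\infty}\ \frac1\tau\sup_{\mathbf u}\log N(\tau,\varepsilon,\mathbf u).$$

When the input weights vanish, $h$ is the topological entropy. For a constant input, with one-step map $F$, the *global attractor* is $\bigcap_kF^k(\mathcal X)$. The following result is proved in Appendix C.

**Theorem 3.**

*(i) Every network in $\mathcal N(B,g,\delta)$ satisfies $h\le2(g+28)B$. For any constant input, its global attractor has Hausdorff dimension at most $1+2(g+28)B/\delta$.*

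*(ii) There is an absolute constant $c_0>0$ with the following property. For all $B,g>0$ there are $\delta>0$ and a network in $\mathcal N(B,g,\delta)$, with zero input weights, such that $h\ge c_0(1+g)B$.*

**Remark 3.** Certified networks can thus be chaotic with arbitrarily small $B$ and $g$. The networks built for (ii) are wide, have a small margin, and move with small amplitude. Also, (i) bounds a growth rate, and the prefactor in $N$ may depend on the width.

**Remark 4.** The dimension bound has the right order as $\delta\to0$, see the end of Appendix C.1.

## 4. Examples

All weights not mentioned are zero.

**Comparison with earlier incremental tests.** Take one cell with

$$W_i=\log(1/\delta),\quad U_i=1,\quad U_c=1/2,\quad b_c=b>0,\quad \sigma(b_o)=1-2\delta.$$

Then (2) holds, and Theorem 1 gives incremental ISS for $b<\mathrm e\delta/5$.

For this cell, the tests of Terzi et al. (2021, Theorem 2) and Yoshihara et al. (2025, Theorem 4.2) read

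$$\tfrac12+(1-2\delta)\big(\tfrac12\hat\imath+\tfrac14\hat c\big)<1,$$

where $\hat\imath$ and $\hat c$ bound $i$ and $|\tanh c|$ on an invariant box centered at the origin. Since $\hat\imath\ge1-\delta$, they force $\hat c<12\delta$.

For $u\equiv1$ the nonnegative part of that box is invariant, so it contains an equilibrium. There $c=O(\delta)$ and $x=2i\tanh c$, which gives $\xi/2=(1-O(\delta))c$. Hence both tests require $b=c-\xi/2=O(\delta^2)$.

**A certified chaotic network.** Take two cells with $b_c=(0.4,0.4)$, $b_o=(-5,-9)$, and both rows of $U_o$ equal to $(50,-50)$. Since $\bar f=1/2$ and $U_c=0$, condition (2) holds for some $\delta>0$.

On the invariant plane $x_1=x_2=\tanh0.4$, the variable $z=50(\xi_1-\xi_2)$ obeys

$$z^+=A\,[\sigma(z-5)-\sigma(z-9)],\qquad A=50\tanh(\tanh0.4)\approx18.13 .$$

This map sends $1$ and $13$ to about $0.32$, and $7$ to about $13.81$. The images of $[1,7]$ and $[7,13]$ both cover $[1,13]$, so $h\ge\log2$.

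**The role of the 1-norm.** Take $J$ copies of the previous network. Add one cell with $b_c=b_o=2$, whose output converges to $\xi^*\approx0.657$. In every copy, replace each bias $0.4$ by a weight $0.4/\xi^*$ in $U_c$ coming from the new cell.

The $\infty$-norm condition $\bar f+\bar\imath|U_c|_\infty<1$ of De Carli et al. (2025) then holds, with left side below $0.81$, and $B=2$, $g=100$ for all $J$. Yet $h\ge J\log2$, and a determining set must meet every copy.

## 5. Conclusions

The 1-norm ISS certificate does not make an LSTM forget its initial state, but it limits what can be retained at any width. In the worst case the number of determining cells is asymptotic to $gB/(\mathrm e(1-\mathrm e^{-g})\delta)$ as $\delta\to0$. The supremum of the entropy over all widths and margins is of order $(1+g)B$. The optimal constant for the entropy and the multi-layer case are left open.

## Appendix A. Proof of Theorem 1

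For $\mu\in[0,1)$ and $a,b>0$, define

$$K_\mu=\frac{g}{1-\mathrm e^{-(1-\mu)g}},\qquad \mathcal E(a,b)=a\log\frac ba .$$

The function $t/(1-\mathrm e^{-t})$ is increasing and at most $t+1$ for $t>0$. Therefore $K_\mu\le g+1/(1-\mu)$. One also has $\mathcal E(a,b)\le b/\mathrm e$, and

$$\mathcal E(aa',bb')=a'\mathcal E(a,b)+a\,\mathcal E(a',b'),\qquad \sum_kw_k\mathcal E(a_k,b_k)\le\mathcal E\Big(\sum_kw_ka_k,\sum_kw_kb_k\Big) \tag{6}$$

for weights $w_k\ge0$, not all zero. The second relation is the log-sum inequality.

**Lemma 4.** *Let $z=Wu+U\eta+b$ be one row of a gate whose bound ($\bar f$, $\bar\imath$ or $\bar o$) is $\bar\sigma$. Suppose that $|u|_\infty,|\eta|_\infty\le1$, and that $|\eta_k|\le\mu$ for all $k$ in a set $J$. Put $s=\sum_{k\in J}|U_k|$. Then*

$$s\,\sigma'(z)\le K_\mu\min\{\bar\sigma-\sigma(z),\ \mathcal E(\sigma(z),\bar\sigma)\}.$$

*Proof.* Write $\bar\sigma=\sigma(G)$. Then $z\le G-(1-\mu)s$, and since $s\le g$,

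$$1-\frac{\sigma(z)}{\bar\sigma}=(1-\sigma(z))(1-\mathrm e^{z-G})\ge(1-\sigma(z))\frac{s}{K_\mu}.$$

Hence $s\sigma'(z)\le K_\mu\sigma(z)(1-\sigma(z)/\bar\sigma)$. The two bounds follow from $\sigma(z)\le\bar\sigma$ and from $1-t\le\log(1/t)$. ∎

**Proposition 5.** *Assume (3) and $\rho(M)<1$, and let $\mu\in(0,1)$. Suppose that every $j\notin S$ satisfies $K_\mu m_j<\mathrm e$, and $\limsup_k|\xi_j(k)|<\mu$ along every trajectory. Then $S$ is determining.*

*Proof.* Put $d'=d+\varepsilon\mathbf 1$, $r=\bar\imath(I-M)^{-1}d'$ and $m'=\bar or$. Choose $\varepsilon>0$ so small that $\theta:=K_\mu\max_{j\notin S}m'_j/\mathrm e<1$. Maxima over the empty set are taken to be zero. Since

$$r=\bar fr+\bar\imath\bar Z,\qquad \bar Z:=|U_c|m'+d',$$

the box $\Omega=\{|x|\le r,\ |\xi|\le m',\ |\xi|_\infty\le1\}$ is forward invariant. Every trajectory enters it, by the estimate preceding (4).

Take two trajectories $\chi_0,\chi_1$ with inputs $u_0,u_1$, and write $\Delta$ for differences between them. Let $t$ be any time from which both stay in $\Omega$ and satisfy $|\xi_j|\le\mu$ for $j\notin S$. Put

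$$E(t)=\sup_{k\ge t}\max_{j\notin S}|\Delta\xi_j(k)|,\qquad P(t)=\sup_{k\ge t}\Big(|\Delta u(k)|_2+\max_{j\in S}|\Delta\xi_j(k)|\Big).$$

*Opening the gate loop.* For $s\in[0,1]$ let $u_s=u_0+s\Delta u$ and $\eta_s=\xi_0+s\Delta\xi$. Run (1) from the state $\chi_0(t)+s\Delta\chi(t)$, with the three gates evaluated at $(u_s,\eta_s)$. The term $c$ is evaluated at $u_s$ and at the auxiliary system's own $\xi$. For $s=0,1$ this reproduces the two trajectories.

Using the same gates, define

$$X(t)=r,\quad Y(t)=m',\quad Z=|U_c|Y+d',\quad X^+=f\circ X+i\circ Z,\quad Y^+=o\circ X^+ .$$

By induction these vectors are positive, and

$$|x|\le X\le r,\qquad |\xi|\le Y\le m',\qquad |\tanh c|\le Z\le\bar Z.$$

The derivative $(p,q)=\partial_s(x,\xi)$ satisfies

$$\begin{aligned}p^+&=f\circ p+i\circ\tanh'(c)\circ(U_cq+W_c\Delta u)+x\circ\partial_sf+\tanh c\circ\partial_si,\\ q^+&=o\circ\tanh'(x^+)\circ p^++\tanh x^+\circ\partial_so .\end{aligned}$$

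The homogeneous part of this linear system is dominated entrywise by $\begin{bmatrix}I\\ \bar oI\end{bmatrix}\begin{bmatrix}\bar fI&\bar\imath|U_c|\end{bmatrix}$, whose spectral radius is $\rho(M)<1$.

Split the solution into two parts. The first is due to the initial condition, to $\Delta u$, and to the terms $\Delta\xi_j$ with $j\in S$. At time $k$ its norm is at most $C\lambda^{k-t}|\Delta\chi(t)|_2+CP(t)$, where $C$ and $\lambda<1$ do not depend on $s$, $t$ or the trajectories.

*The second part.* This part starts from zero and is driven only by the terms $\Delta\xi_j$, $j\notin S$, in the gates. Denote it again by $(p,q)$, and put $a=K_\mu E(t)$. By Lemma 4, the corresponding gate variations are bounded by $a\mathcal E(f,\bar f)$, $a\mathcal E(i,\bar\imath)$ and $a\mathcal E(o,\bar o)$.

We claim that

$$|p|\le a\,\mathcal E(X,r),\qquad |q|\le a\,\mathcal E(Y,m').$$

This holds at time $t$. For the induction step, (6) and $\mathcal E(d',d')=0$ give $|U_c|\,\mathcal E(Y,m')\le\mathcal E(Z,\bar Z)$. Using (6) again,

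$$\begin{aligned}|p^+|&\le a\big[f\circ\mathcal E(X,r)+X\circ\mathcal E(f,\bar f)+i\circ\mathcal E(Z,\bar Z)+Z\circ\mathcal E(i,\bar\imath)\big]\\&=a\big[\mathcal E(f\circ X,\bar fr)+\mathcal E(i\circ Z,\bar\imath\bar Z)\big]\le a\,\mathcal E(X^+,r),\\ |q^+|&\le a\big[o\circ\mathcal E(X^+,r)+X^+\circ\mathcal E(o,\bar o)\big]=a\,\mathcal E(Y^+,m').\end{aligned}$$

This proves the claim. In particular $|p|\le ar/\mathrm e$ and $|q|\le am'/\mathrm e$.

*Closing the loop.* Integrating over $s$ and enlarging $C$, one obtains for all $T\ge0$

$$E(t+T)\le C\lambda^T|\Delta\chi(t)|_2+CP(t)+\theta E(t), \tag{7}$$

$$|\Delta\chi(t+T)|_2\le C\lambda^T|\Delta\chi(t)|_2+CP(t)+CE(t). \tag{8}$$

In the setting of Definition 1, $P(t)\to0$. Let $T\to\infty$ and then $t\to\infty$ in (7). This gives $\lim E\le\theta\lim E$, so $E(t)\to0$. Then (8) gives $\Delta\chi\to0$. ∎

To prove Theorem 1, take $\mu=\mathrm e/(g+4)$. Then $\mu<3/4$, so $K_\mu\le g+4$. By (4), Proposition 5 applies to $S_0$.

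If $S_0$ is empty, choose $\varepsilon$ so that also $|m'|_\infty\le\mu$. For trajectories starting in $\Omega$, inequalities (7) and (8) then hold at every $t\ge0$. Taking $T=0$ in (7) and using (8) bounds both $E(t)$ and $\sup_{k\ge t}|\Delta\chi(k)|_2$ by a constant multiple of $|\Delta\chi(t)|_2+P(t)$.

Now apply (7) on $l$ consecutive blocks of length $T$, and (8) on one more block. The result is

$$|\Delta\chi(t+(l+1)T)|_2\le C'(\theta^l+\lambda^T)|\Delta\chi(t)|_2+C'P(t),$$

with $C'$ independent of $l$ and $T$. Fix $l$ and $T$ so that the first coefficient is at most $1/2$. Iteration gives the stated estimate, with new constants. ∎

## Appendix B. Proof of Theorem 2

### B.1 Upper bounds

The first inequality follows from Theorem 1 and (5).

For the limit, consider the monotone map

$$\Phi(R)=\bar fR+\bar\imath\,(\bar o|U_c|\tanh R+d),\qquad R\ge0 .$$

With $r$ as in Appendix A one has $\Phi(r)\le r$, so the iterates $\Phi^l(r)$ decrease to a fixed point $R^*$. Every trajectory eventually satisfies $|x|\le r$ and $|x^+|\le\Phi(|x|)$. Hence $\limsup|\xi|\le R^*$.

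Sum the components of $R^*=\Phi(R^*)$, and use $\bar\imath\bar o|U_c|_1\le1-\bar f$ and $\bar f\le2/3$. This gives

$$\sum_j(R_j^*-\tanh R_j^*)\le\frac{B}{1-\bar f}\le3B .$$

By Proposition 5, the set $\{j:K_\mu m_j\ge\mathrm e\}\cup\{j:R^*_j\ge\mu\}$ is determining. Therefore

$$D(B,g,\delta)\le\frac{K_\mu B}{\mathrm e\delta}+\frac{3B}{\mu-\tanh\mu}\qquad(0<\mu<1).$$

Letting $\delta\to0$ and then $\mu\to0$ shows that $\limsup\delta D\le K_0B/\mathrm e$.

### B.2 A building block

Fix $\beta>0$ and an integer $L\ge1$. In the networks below all input weights vanish, all forget gates equal $1/2$, and all output gates equal $\bar o=1-2\delta$. Initial states satisfy $\xi=\bar o\tanh x$. This relation persists, so $x$ alone describes the state.

Each input gate is either the constant $\bar\imath=\sigma(\beta+g)$ or has the form $\sigma(\beta\pm g\xi_k)$. Each column of $U_c$ has exactly one nonzero entry, equal to $w=1/(2\bar\imath)$. Thus (2) holds with equality, and the recurrent gate norms are at most $g$.

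There are two kinds of components.

- A *core cell* has the constant input gate and feeds itself through $U_c$.
- A *supply pair* has a strength $b>0$, a target core cell, and a control signal $y=\pm\xi_k$, where $k$ is a core cell. It consists of two chains of $L$ cells. Each cell feeds the next one, and the last feeds the target. The positive chain has input gates $\sigma(\beta+gy)$ and candidate bias $b/2$ in its first cell. The negative chain has gates $\sigma(\beta-gy)$ and bias $-b/2$ in its first cell.

A supply pair contributes $b$ to $|d|_1$. For frozen $y$, the positive chain has the steady state

$$x_1=2\sigma(\beta+gy)\tanh(b/2),\qquad x_l=2\sigma(\beta+gy)\tanh(w\bar o\tanh x_{l-1}).$$

These functions are smooth in $(y,b,\delta)$ and vanish at $b=0$. The last output is therefore $b\,\psi(y,b,\delta)$, with $\psi$ smooth and

$$\psi(y,0,0)=\bar\imath\,\big(\sigma(\beta+gy)/\bar\imath\big)^L.$$

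The last output of the negative chain is $-b\,\psi(-y,b,\delta)$. As $(y,b,\delta)\to0$, the two outputs thus sum to

$$2by\,(\kappa+o(1)),\qquad \kappa=\partial_y\psi(0,0,0)=\bar\imath\,Lg\,(1-\sigma(\beta))\big(\sigma(\beta)/\bar\imath\big)^L. \tag{9}$$

Take $L=\lceil \mathrm e^\beta/(1-\mathrm e^{-g})\rceil$ and let $\beta\to\infty$. Since $\log(\sigma(\beta)/\bar\imath)\sim-\mathrm e^{-\beta}(1-\mathrm e^{-g})$, it follows that

$$\kappa\to K_0/\mathrm e. \tag{10}$$

### B.3 Lower bound

Fix $\kappa'\in(0,K_0/\mathrm e)$, and choose $\beta$ and $L$ with $\kappa>\kappa'$. A *unit* consists of one core cell and one supply pair of strength $b=\delta/\kappa'$. The pair targets the core and is controlled by the core's output.

Place the chains at their steady state for the current control. The core update is then a scalar map that fixes $0$. Its derivative there is

$$\tfrac12+\tfrac{\bar o}{2}\big(1+2b(\kappa+o(1))\big)=1+\delta\,\big(\kappa/\kappa'-1+o(1)\big).$$

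For all small $\delta$ this exceeds $1$, so the map increases some core value $x_0>0$. Let $x^*$ consist of $x_0$ and the corresponding steady state of the chains. The update $F$ of the unit satisfies $F(x^*)\ge x^*$.

Consider the region where the positive chain is nonnegative and the negative chain is nonpositive. It is forward invariant, and on it every component of $F$ is nondecreasing in every variable. For the negative chain, note that a gate decreasing in $y$ multiplies a nonpositive quantity. Hence the trajectory from $x^*$ keeps its core at or above $x_0$.

Exchanging the two chains and changing all signs is a symmetry of the unit. It gives a second trajectory whose core stays at or below $-x_0$. So the unit does not forget its initial state.

The disjoint union of $\lfloor\kappa'B/\delta\rfloor$ units belongs to $\mathcal N(B,g,\delta)$. A determining set must meet every unit, since otherwise one could switch between the two trajectories in the omitted unit alone. Thus $\liminf\delta D\ge\kappa'B$, and letting $\kappa'\to K_0/\mathrm e$ proves the limit.

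Finally, $K_0>g$, so one may take $\kappa'>g/\mathrm e$. By (5), a single unit then has $|m|_\infty\le b/\delta=1/\kappa'<\mathrm e/g$. ∎

## Appendix C. Proof of Theorem 3

### C.1 Upper bounds

Let $V=|x|_1+|\xi|_1$, the ISS-Lyapunov function of Bonassi et al. (2020), and put $a=1+\bar o$. The dissipation caused by partly closed gates is

$$Q=\sum_j\Big[a(\bar f-f_j)|x_j|+a(\bar\imath-i_j)|\tanh c_j|+(\bar o-o_j)|x_j^+|\Big]\ge0 .$$

From $V^+\le\sum_j(1+o_j)|x_j^+|$ and (2), one obtains

$$V^+\le a\bar f|x|_1+a\bar\imath\,|\tanh c|_1-Q\le(1-\delta)V+2B-Q .$$

Summing along a trajectory gives

$$\sum_{k<T}Q(k)\le V(0)+2BT. \tag{11}$$

Consider the Jacobian of (1) at a point of $\mathcal X$. The column of $x_k$ has 1-norm at most $a\bar f\le1-\delta$. The column of $\xi_k$ has 1-norm at most $a\bar\imath|U_c|_1+\nu_k\le1-\delta+\nu_k$, where

$$\nu_k=\sum_j\Big[a|x_j|f_j'\,|(U_f)_{jk}|+a|\tanh c_j|\,i_j'\,|(U_i)_{jk}|+|x_j^+|\,o_j'\,|(U_o)_{jk}|\Big].$$

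Here $f'_j=f_j(1-f_j)$, and likewise for the other gates. Apply Lemma 4 with $J$ the set of all cells and $\mu=\tanh2$. It gives

$$\sum_k\nu_k\le KQ,\qquad K:=K_{\tanh2}\le g+\frac{\mathrm e^4+1}{2}<g+28 .$$

Equip each exterior power of $\mathbb R^{2n}$ with the 1-norm in its standard basis. Then $|v_1\wedge\dots\wedge v_l|_1\le\prod_j|v_j|_1$. The norm of the $l$-th exterior power of the Jacobian is therefore at most the largest product of $l$ distinct column norms, which is at most $\exp(KQ-l\delta)$.

Multiply these bounds along a trajectory, and use (11) and the equivalence of norms. The singular values $s_1\ge s_2\ge\dots$ of any $T$-step Jacobian on $\mathcal X$ then satisfy

$$s_1\cdots s_l\le C\exp\big((2KB-l\delta)T\big),\qquad 0\le l\le2n, \tag{12}$$

where $C$ is independent of $T$, of the state and of the input.

*Entropy.* Fix $T$, and take a subset of $\mathcal X$ of diameter at most $\varrho$. If $\varrho$ is small, its $T$-step image lies within $\varrho$ of an ellipsoid with semiaxes $s_j\varrho$. This is uniform in the subset and the input, by compactness and the convexity of $\mathcal X$. By (12), the image can be cut into at most $C'\mathrm e^{2KBT}$ sets of diameter at most $\varrho$, with $C'$ independent of $T$.

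Repeat this $\lceil\tau/T\rceil$ times, starting from a finite partition of $\mathcal X$. Trajectories from the same final piece are within $\varrho$ of each other at multiples of $T$. They are thus within $\varepsilon$ at all times up to $\tau$, provided $\varrho$ is small enough. Hence $h\le2KB+(\log C')/T$, and $T\to\infty$ gives the bound.

*Dimension.* The theorem of Douady and Oesterlé (1980) gives the following. If a $C^1$ map sends a compact set onto itself, and $\sup s_1\cdots s_l<1$ on that set, then the set has Hausdorff dimension at most $l$.

Take $l=\lfloor2KB/\delta\rfloor+1$. If $l>2n$ there is nothing to prove. Otherwise, by (12), the theorem applies to a high iterate of $F$ on the global attractor. This proves (i).

For Remark 4, note that the attractor of a unit from B.3 is a nested intersection of compact connected sets, hence connected. Its projection on the core coordinate therefore contains $[-x_0,x_0]$. The attractor of $\lfloor\kappa'B/\delta\rfloor$ units is the product of these attractors, so its dimension is at least that number.

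### C.2 A robustly chaotic cubic equation

Call a smooth vector field $v$ on $\mathbb R^N$ *robustly chaotic* if there are a compact arc $\Gamma$ and numbers $\eta,\varrho,R>0$ with the following property.

Let $z_\gamma(t)$, for $\gamma\in\Gamma$ and $t\ge0$, be piecewise $C^1$ curves, jointly continuous in $(\gamma,t)$, with $z_\gamma(0)=\gamma$. Suppose each satisfies $|\dot z-v(z)|_2\le\eta$ until it leaves the ball of radius $R+1$. Then all of them stay in the ball of radius $R$. Moreover, for every $l$, there are $2^l$ of them such that any two are at least $\varrho$ apart at some time in $[0,2l]$.

This property is preserved by invertible linear changes of coordinates.

**Lemma 6.** *There are $N$, $A\in\mathbb R^{N\times N}$ and $a\in\mathbb R^N$ such that $v(z)=Az+a-z^3$ is robustly chaotic, the cube being entrywise.*

*Proof. Step 1: a three-dimensional field.* We iterate an interval map with the sample-and-hold device of Branicky (1995). Put $\varphi(s)=4\cos(\pi s/2)$. Let $\alpha\ge0$ be smooth and 1-periodic, supported in $(0,1/2)$ modulo $1$, with integral $5$ over a period. On the solid torus $[-6,6]^2\times\mathbb R/\mathbb Z$ consider

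$$\dot p_1=\alpha(\vartheta+\tfrac12)(p_2-p_1),\qquad\dot p_2=\alpha(\vartheta)(\varphi(p_1)-p_2),\qquad\dot\vartheta=1 .$$

Embed the torus in $\mathbb R^3$, and extend the field to a smooth field $v_0$.

An exact solution starting in $[-5,5]^2\times\{0\}$ keeps $(p_1,p_2)$ in $[-5,5]^2$. After one turn, both coordinates are within $19\mathrm e^{-5}<1/4$ of $\varphi(p_1(0))$. By Gronwall's inequality, for small $\eta$ an approximate solution stays in the torus, has $\dot\vartheta\in[1/2,2]$, and completes the turn with error at most $1/2$. It ends the turn in $[-5,5]^2$, so the argument repeats.

Take $\Gamma=[-2,2]\times\{0\}\times\{0\}$, and let $s_l(\gamma)$ be the value of $p_1$ after $l$ turns. This value is reached by time $2l$ and is continuous in $\gamma$. It satisfies $|s_{l+1}-\varphi(s_l)|\le1/2$.

Let $I_0=[-2,-1/2]$ and $I_1=[1/2,2]$. We have $\varphi(\pm2)=-4$ and $\varphi(\pm1/2)=2\sqrt2$. So on any subarc that $s_l$ maps onto $I_0$ or $I_1$, the range of $s_{l+1}$ contains $[-2,2]$. By induction, all $2^l$ itineraries of length $l$ through $I_0$ and $I_1$ occur.

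Two curves that remain $\varrho$-close have close lifted phases, hence close return times and close return values. For small $\varrho$ they therefore have the same itinerary. Thus $v_0$ is robustly chaotic, with constants $\eta,\varrho,R$.

*Step 2: a cubic realization.* We proceed in the spirit of Funahashi and Nakamura (1993). Let $\omega$ be the inverse of $t\mapsto t+t^3$, which is 1-Lipschitz and not a polynomial. By Leshno et al. (1993), the functions $\omega(\ell(\cdot))$ with $\ell$ affine span a dense subspace of the continuous functions on any compact set. Hence there are vectors $v_j$ and affine functions $\ell_j$ such that the finite sum $\sum_jv_j\omega(\ell_j(p))$ is within $\eta/4$ of $v_0(p)$ for $|p|_2\le R+1$.

Choose $\eta_1>0$ with $\eta_1|p^3|_2\le\eta/4$ on that ball, and consider

$$\dot p=\sum_jv_jt_j-\eta_1p^3,\qquad\dot t_j=\Lambda\big(\ell_j(p)-t_j-t_j^3\big).$$

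Lift $\Gamma$ by $t_j=\omega(\ell_j(p))$, and allow errors of size $\eta/4$ in this system. Put $e_j=t_j-\omega(\ell_j(p))$.

While $|p|_2\le R+1$ and all $|e_j|\le1$, the velocity $\dot p$ is bounded independently of $\Lambda$. Hence $\frac{d}{dt}|e_j|\le-\Lambda|e_j|+C$ almost everywhere, and $|e_j|\le C/\Lambda$. For large $\Lambda$ this keeps $|e_j|<1$ and $\sum_j|v_j|_2|e_j|\le\eta/4$. Consequently $|\dot p-v_0(p)|_2\le\eta$ until $p$ leaves the ball of radius $R+1$.

By Step 1, the extended field is robustly chaotic, with any radius whose ball contains the set $\{|p|_2\le R+1,\ |e_j|\le1\}$. Rescaling each coordinate makes all cubic coefficients equal to $-1$. ∎

### C.3 Lower bound

Fix the data of Lemma 6 once and for all. Given $g$, use (10) to fix $\beta$ and $L$ with $\kappa\ge K_0/3$. For small $\varepsilon>0$ put

$$\delta=\varepsilon^2,\qquad q=\frac16+\frac1{24\,\bar\imath^{\,2}},\qquad s=\sqrt{\varepsilon/q}.$$

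Build a network as in B.2 with $N$ core cells, and give core $j$ the candidate bias $\varepsilon sa_j/\bar\imath$. For each $A_{jk}\ne0$, add a supply pair with target $j$, control $\operatorname{sign}(A_{jk})\xi_k$ and strength $\varepsilon|A_{jk}|/\kappa$.

Write the core states as $x_j=sz_j$. Start with $z(0)\in\Gamma$ and with every chain at its steady state. We claim that, as long as $|z|_2\le R+1$,

$$z^+=z+\varepsilon\big(Az+a-z^3+o(1)\big), \tag{13}$$

where $o(1)\to0$ as $\varepsilon\to0$, uniformly in time and in $z(0)$.

Suppose that all earlier steps obey (13) with error at most $1$. Each control signal has then moved by $O(\varepsilon s)$ per step. The steady states of the chains are $O(\varepsilon)$-Lipschitz in the control. Let $e_l$ be the deviation of the $l$-th cell of a chain from its current steady state, with $e_0=0$. Then

$$|e_l^+|\le\tfrac12|e_l|+\tfrac12|e_{l-1}|+O(\varepsilon^2s).$$

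These deviations start at zero and $L$ is fixed. So they are $O(\varepsilon^2s)$ at the present step, with a constant independent of time.

By (9), the present update of core $j$ is

$$x_j^+=\tfrac12x_j+\bar\imath\tanh(w\bar o\tanh x_j+\zeta_j),\qquad \bar\imath\,\zeta_j=\varepsilon s\big((Az)_j+a_j+o(1)\big).$$

Taylor expansion gives

$$x_j^+=(1-\delta)x_j-qx_j^3+\bar\imath\,\zeta_j+O(\varepsilon^2s).$$

Dividing by $s$ and using $qs^2=\varepsilon$ yields (13). This closes the induction for small $\varepsilon$.

Interpolate $z(k)$ linearly at the times $t=\varepsilon k$. By (13), for small $\varepsilon$ these curves form a family to which Lemma 6 applies. Two such curves that are $\varrho$ apart at some time are at least $\varrho$ apart at a neighboring grid time. The network therefore has $2^l$ trajectories from $\mathcal X$ that are pairwise $s\varrho$-separated within $\lceil2l/\varepsilon\rceil$ steps.

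For small $\varepsilon$, this network has

$$|d|_1=\frac\varepsilon\kappa\sum_{j,k}|A_{jk}|+O(\varepsilon^{3/2})\le\frac{C_1\varepsilon}{K_0},\qquad C_1:=1+3\sum_{j,k}|A_{jk}|,$$

and $C_1$ is an absolute constant. Take the disjoint union of $J=\lfloor K_0B/(C_1\varepsilon)\rfloor$ copies, with $\varepsilon$ so small that $J\ge K_0B/(2C_1\varepsilon)$.

The union belongs to $\mathcal N(B,g,\varepsilon^2)$ and has $2^{lJ}$ separated trajectories over the same horizon. Since $K_0\ge\max\{1,g\}\ge(1+g)/2$,

$$h\ge\frac{J\varepsilon\log2}{2}\ge\frac{\log2}{8C_1}\,(1+g)B .$$

This proves (ii). ∎
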